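# Statistical and computational thresholds for group selection in partially linear additive models with weak groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a partially linear additive model with $p$ groups of size at most $d$, of which at most $q$ are nonzero. The errors are Gaussian with known variance, the spline approximation error is negligible, and the projected design satisfies the sparse Riesz condition of order $Q\ge Cq$. We ask how large a group must be to be selected without false selections, when the other nonzero groups may be arbitrarily weak. For the squared norm, in units of $\sigma^2/n$, the minimax threshold over such designs is $\sqrt d+q\sqrt{d/Q}+q^2/Q$ up to a factor $\log p$. The lower bound requires $Q\le p^{1/8}$ and a sample size condition. Up to a logarithm, polynomial-time procedures attain $\min(q\sqrt d,\,q^2d/Q)$ for $Q\le q^2$, and $\sqrt d$ when $Q$ exceeds $q^2$ by a power of $qd$. When $d$ is polynomially related to $q$ and $Q$ is polynomially smaller than $q^2$, we prove a low-degree lower bound with the matching exponent. In the same range, the bipartite planted clique conjecture implies a polynomial gap between the statistical and computational thresholds, and it gives the sharp exponent when $Q\asymp q$.

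*Key words and phrases.* Computational lower bound, group selection, minimax threshold, semiparametric regression, sparse Riesz condition, sure screening.

## 1 Introduction

Suppose that we observe the partially linear additive model with grouped variables (GPLAM)
$$Y_i=\sum_{k=1}^pX_{ik}'\beta_k+\sum_{j=1}^Jg_j(T_{ij})+\varepsilon_i,\qquad i=1,\dots,n.\tag{1.1}$$
Here $\beta_k\in\mathbb R^{d_k}$ with $d_k\le d$, the $g_j$ are unknown smooth functions, and the errors have variance $\sigma^2$. We condition on the covariates. The set $A=\{k:\beta_k\ne0\}$ has at most $q$ elements. Some of these groups may be too weak to detect, so the target is
$$A(b)=\{k:n\|\beta_k\|^2/\sigma^2\ge b\}.$$
A set $\hat A$ *selects at level $b$* if $A(b)\subseteq\hat A\subseteq A$. It *screens at level $b$* if $A(b)\subseteq\hat A$ and $|\hat A|\le p^{1/4}$. Screening is the weaker requirement when $q\le p^{1/4}$. Our upper bounds are for selection and our lower bounds are for screening.

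Wei (2012), extending Zhang and Huang (2008) and Wei and Huang (2010), studied (1.1) under the sparse Riesz condition (SRC), which says that any $Q$ groups form a well-conditioned matrix. Theorem 3.1 of that paper states that the group Lasso returns $O(q)$ groups that include $A(b)$, for a level $b$ of order at least $qd\log p$. This level limits the whole two-step method, because the adaptive step cannot restore a discarded group. The estimation bounds of Huang and Zhang (2010) and Lounici et al. (2011) give the level $q(d+\log p)$. To our knowledge, this is the best published guarantee for large groups under conditions of this type.

For orthogonal groups the threshold is only $\sqrt{d\log p}+\log p$; see Butucea et al. (2023). Debiasing reduces the influence of the other variables for suitable designs (Zhang and Zhang (2014), Mitra and Zhang (2016)). Its limits for single coefficients were found by Cai and Guo (2017); see also Chen et al. (2026) on sup-norm recovery. Yu, Levine and Cheng (2019) gave minimax estimation rates in (1.1) without groups. Computational barriers are known for ill-conditioned regression (Zhang, Wainwright and Jordan (2014), Kelner et al. (2024)) and for certifying restricted isometry (Wang, Berthet and Plan (2016)).

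In this paper we determine what the SRC can deliver, as a function of its order $Q$. Ignoring logarithms, and under the conditions of Section 3, the levels are as follows.

| | $Cq\le Q\le q^2$ | $Q\ge Cq^2(qd)^\eta$, $\eta>0$ fixed |
|---|---|---|
| Minimax threshold | $q\sqrt{d/Q}+q^2/Q$ | $\sqrt d$ |
| Attained here in polynomial time | $\min(q\sqrt d,\ q^2d/Q)$ | $\sqrt d$ |
| Group Lasso guarantee | $qd$ | $qd$ |

For example, if $d=q$ and $Q=q^{3/2}$, the three levels are $q^{3/4}$, $q^{3/2}$ and $q^2$.

When $d$ is polynomially related to $q$ and $Q\le q^{2-\eta}$, we prove two hardness results. Under the bipartite planted clique conjecture, no efficient procedure improves polynomially on $(q^2/Q)\sqrt d$. A low-degree lower bound matches the exponent in the second row throughout this range. Both hold with Riesz constants arbitrarily close to one. The gap is caused by grouping: for $d=1$ the first two rows agree.

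Section 2 describes the procedures, Section 3 states the results, and Section 4 discusses their limitations. The proofs are in Section 5.

## 2 Selection procedures in GPLAM

Let $Z$ be the additive B-spline design and $P_Z$ the projection onto its columns. Let $g\in\mathbb R^n$ have entries $\sum_jg_j(T_{ij})$. As in Wei (2012), we pass to partial residuals:
$$y=\frac{(I-P_Z)Y}{\sigma},\qquad \mathbb X=\frac{(I-P_Z)X}{\sqrt n},\qquad\theta=\frac{\sqrt n\,\beta}{\sigma},\qquad\bar g=\frac{(I-P_Z)g}{\sigma}.$$
Identify the range of $I-P_Z$ with $\mathbb R^{\bar n}$, where $\bar n=n-\operatorname{rank}Z$. For Gaussian errors,
$$y=\mathbb X\theta+\bar g+e,\qquad e\sim N(0,I).$$
The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. The SRC of order $Q$ is
$$c_*\|v\|^2\le\|\mathbb X_Sv\|^2\le c^*\|v\|^2\quad\text{for all }v\text{ and all sets }S\text{ of at most }Q\text{ groups}.\tag{2.1}$$
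Put $\kappa=c^*/c_*$, $\lambda=\sqrt{8\kappa/Q}$, $L=\log p$, and
$$\ell=\sqrt{dL}+L,\qquad t=(1+q^2/Q)L,\qquad\psi=\sqrt{dt}+t+qL\sqrt{1\wedge(d/Q)}.$$
The letters $c,C$ denote positive constants that depend only on $c_*,c^*$, and on $\eta$ where it occurs. Their values may change from place to place.

If $\zeta_0,\zeta_1,\zeta_2$ are artificial independent $N(0,I)$ vectors with average $\bar\zeta$, then
$$y_i=y+\sqrt3(\zeta_i-\bar\zeta)=\mathbb X\theta+\bar g+e_i,\qquad i=0,1,2,$$
have independent $N(0,3I)$ errors.

Let $P_S$ be the projection onto the span of $\mathbb X_S$. For $k\in S$, let $M_{k,S}$ be the block of $\mathbb X_S(\mathbb X_S'\mathbb X_S)^{-1}$ that belongs to group $k$. Then $M_{k,S}'\mathbb X_k=I$, $M_{k,S}'\mathbb X_l=0$ for $l\in S\setminus k$, and $\|M_{k,S}\|^2\le1/c_*$. We use two ways of decorrelating group $k$ from the others.

*Greedy completion.* Let $k\in S_0$ and let $B$ be a matrix with $d_k$ columns. Starting from $S=S_0$, repeatedly add a group $l\ne k$ with $\|BM_{k,S}'\mathbb X_l\|_F>\lambda\|B\|_F$, until there is none. For the final $S$, write $M(k,B,S_0)=M_{k,S}B'$.

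*Directional score.* For $\|u\|\le1$, let $w(u)=\mathbb X\gamma$, where $\gamma$ minimizes
$$\tfrac12\|\mathbb X\gamma\|^2-u'\gamma_k+\lambda\sum_{l\ne k}\|\gamma_l\|.\tag{2.2}$$
This is a debiasing score in the sense of Zhang and Zhang (2014), computed separately for each direction $u$. For a set $U$ of groups, put
$$w_U(u)=w(u)-\sum_{l\in U\setminus k}M_{l,U\cup k}\mathbb X_l'w(u).$$

### 2.1 An exhaustive procedure

Procedure E treats each $k$ separately. Let $S_k$ be the greedy completion of $\{k\}$ with $B=I$, and put $v_U(x)=M_{k,S_k\cup U}'x$.

*Step 1.* With $z\sim N(0,I_{d_k})$, define the Gaussian width
$$\Omega_S(x)=E_z\max_{|U|\le q}z'v_{S\cup U}(x).$$
Let $\hat S$ minimize $\Omega_S(y_0)$ over $|S|\le q$.

*Step 2.* Let $R=\sqrt{d+\psi}$, and let $u_U$ be the projection of $v_{\hat S\cup U}(y_1)/R$ onto the unit ball. Select $k$ if
$$W_k=\max_{|U|\le q}\ \min_{|V|\le q}\ w_{U\cup V}(u_U)'y_2>C\psi/R.$$

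The use of unions of two models follows an idea of Cai and Low (2004) for linear functionals. Step 1 keeps the cost of searching for the unknown direction of $\theta_k$ small.

### 2.2 Polynomial-time procedures

*Procedure P1.* Let $G(S)=\|(I-P_S)y\|^2+\sum_{k\in S}d_k$. Start from any set of $K=\lceil Cq\rceil$ groups. In each round, add the group that makes $G$ smallest, and then delete the group that makes $G$ smallest. Let $\hat S$ be the set after $\lceil Cq\log(n+\|y\|^2)\rceil$ rounds. Select those $k\in\hat S$ with $G(\hat S\setminus k)-G(\hat S)>Cq\ell$.

Such replacement steps were analyzed for sparse optimization by Shalev-Shwartz, Srebro and Zhang (2010). When P1 is applied to a copy $y_i$, the data are first divided by $\sqrt3$.

*Procedure P2.* Compute $\hat S$ by P1 from $y_0$. For each $k$, let $M=M(k,I,\hat S\cup k)$. Let $\mathcal U$ consist of the normalized nonzero columns of the matrices $M'\mathbb X_l$, $l\ne k$, and put $f(u)=M(k,u',\hat S\cup k)'y_1$. Let $\hat\theta_k$ be the Euclidean projection of $M'y_1$ onto
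$$\{x:|u'x-f(u)|\le Cq\sqrt{\ell/Q}\ \text{ for all }u\in\mathcal U\},\tag{2.3}$$
or zero if this set is empty. Select $k$ if $\|\hat\theta_k\|^2>Cq^2\ell\sqrt d/Q$.

*Procedure P3.* Fix $\eta>0$, and put $h=\lceil2/\eta\rceil$ and $\vartheta=2q\lambda$. A *node* is a pair $\nu=(k,B)$. Its size is $|\nu|=\|B\|_F$ and its unknown value is $\theta(\nu)=B\theta_k$. Put $M_\nu=M(k,B,\{k\})$. The *children* of $\nu$ are $\nu_l=(l,M_\nu'\mathbb X_l)$ for $l\ne k$.

Given a copy $y_i$, let $\tilde\theta$ be the least squares estimator on the set $\hat S$ that P1 produces from that copy. Starting from $f_0(\nu)=B\tilde\theta_k$ and $\epsilon_0=C\sqrt{qdL}$, define
$$\bar f_j(\nu)=f_j(\nu)1\{\|f_j(\nu)\|>\epsilon_j|\nu|\},\qquad f_{j+1}(\nu)=M_\nu'y_i-\sum_l\bar f_j(\nu_l),\qquad\epsilon_{j+1}=C\sqrt L+\vartheta\epsilon_j.$$

For each $k$, form the tree of depth $h$ with root $(k,I)$. Let $a(\nu)=0$ at the root. At the other nodes, let $a(\nu)=\bar f_h(\nu)$, computed from $y_0$. Each node of depth less than $h$ supplies as *candidate directions* an orthonormal eigenbasis of $M_\nu'M_\nu$ and the vector
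$$v_\nu=M_\nu'y_1-a(\nu)-\sum_la(\nu_l).$$
Select $k$ if $\bar f_h((k,u'))$, computed from $y_2$, is nonzero for some candidate $u$.

Running time is counted in real arithmetic with Gaussian sampling. For P3, the degree of the polynomial depends on $\eta$.

## 3 Thresholds for group selection

We use the following conditions.

**(A1)** $\|(I-P_Z)g\|^2\le\sigma^2\log p$.

**(A2)** $|A|\le q$, where $q\ge2$, and $\max_kd_k\le d\le p$.

**(A3)** The SRC (2.1) holds with $8q\le Q\le p$.

**(A4)** The errors are independent $N(0,\sigma^2)$.

The procedures are given $\sigma,q,Q,c_*$ and $c^*$. If the $g_j$ lie in a fixed Hölder ball of order $s$ and $m$ equally spaced knots are used, the left side of (A1) is $O(nJ^2m^{-2s})$. So (A1) is an undersmoothing condition. We impose (A3) on the projected design because it does not follow from the SRC for $X$, as the example $X_1=T_1$ shows. No lower bound is placed on the nonzero $\|\beta_k\|$.

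### 3.1 The statistical threshold

**Theorem 3.1.** *Under (A1)–(A4), Procedure E selects at level $C\psi$ with probability at least $1-C/p$.*

**Theorem 3.2.** *Fix $c_*<1<c^*$. Let $p\to\infty$, with $q\ge2$, $8q\le Q\le p^{1/8}$, $d\le p$ and $\bar n\ge C\{Q(d+L)+q^2L\}$. Put*
$$\psi_-=\sqrt{dL}+t+q\sqrt{d/Q}+(q/Q)\sqrt{qdL}.$$
*For every procedure and any values of the $T_{ij}$, there are $X$ and $\beta$ satisfying (A1)–(A4), with $g=0$ and all $d_k=d$, for which the probability of screening at level $c\psi_-$ tends to zero.*

Comparing $\psi$ with $\psi_-$ gives the following.

**Corollary 3.1.** *In the range of Theorem 3.2, the minimax levels for selection and for screening lie between $c\Psi$ and $C\Psi\log p$, where*
$$\Psi=\sqrt d+q\sqrt{d/Q}+q^2/Q.$$
*If $Q\asymp q$, their exact order is $\sqrt{qd\log p}+q\log p$. If $d$ is bounded, it is $(1+q^2/Q)\log p$.*

**Remark 3.1.** A chi-square test on $d$ degrees of freedom, corrected for $e^t$ comparisons, needs a signal of order $\sqrt{dt}+t$. Up to a logarithm, the weak groups therefore act as if the number of comparisons had grown from $p$ to $p^{1+q^2/Q}$. Theorem 3.2 allows $p$ to be exponential in a power of $n$.

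### 3.2 The computational threshold

**Theorem 3.3.** *Suppose that (A1)–(A4) hold and $Q\ge Cq$. Each of the following holds with probability at least $1-C/p$.*

(i) *P1 selects at level $Cq\ell$.*

(ii) *If $Q\le q^2$, P2 selects at level $C(q^2/Q)\sqrt d\,\ell$.*

(iii) *If $Q\ge Cq^2(qd)^\eta$, P3 selects at level $C\sqrt d\,L$.*

For the lower bounds, fix $c_*<1<c^*$ and $0<\eta<1/2$. Let $q\to\infty$ with
$$q^\eta\le d\le q^{1/\eta},\qquad 8q\le Q\le q^{2-\eta}.\tag{3.1}$$
A procedure *succeeds at level $b$* if it screens at level $b$ with probability tending to one, uniformly over models satisfying (A1)–(A4) with $p\ge q^4$ and with $n,p$ bounded by a sufficiently large power of $q$.

The *bipartite planted clique conjecture* concerns an $N_1\times N_2$ matrix of fair coin flips, with $N_1,N_2$ polynomially related. We use the following form. If $K_i=o(\sqrt{N_i})$ for $i=1,2$, no randomized polynomial-time test detects a randomly placed $K_1\times K_2$ block of ones with both error probabilities tending to zero. See Brennan and Bresler (2020, Conjecture 2.3). The *planted clique conjecture* is the analogous statement for a clique of size $o(\sqrt N)$ in a uniformly random graph on $N$ vertices.

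**Theorem 3.4.** *Assume (3.1) and the bipartite planted clique conjecture. Then no randomized polynomial-time procedure succeeds at level $(q^2/Q)d^{1/2-\eta}$. If $d\ge q^2$, the planted clique conjecture suffices.*

Since $\eta$ can be decreased, this gives a polynomial gap throughout (3.1). It also shows that P1 has the optimal exponent when $Q\asymp q$. The next theorem matches Theorem 3.3 on all of (3.1), in the low-degree framework surveyed by Kunisky, Wein and Bandeira (2019).

**Theorem 3.5.** *Assume (3.1). There are laws $\mathbb P_0,\mathbb P_1$ on a Euclidean space of dimension polynomial in $q$, with $\mathbb P_0$ standard Gaussian, that have the following properties.*

(i) *Any procedure that succeeds at level $q^{-\eta}\min(q\sqrt d,\,q^2d/Q)$ yields, with polynomial extra time, a test of $\mathbb P_0$ against $\mathbb P_1$ whose errors tend to zero.*

(ii) *Uniformly over polynomials $f$ of degree at most $q^{\eta/15}$,*
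$$|E_1f-E_0f|\le o(1)\sqrt{\operatorname{Var}_0f}.$$

**Remark 3.2.** Theorem 3.5 is unconditional, but it is evidence of hardness rather than a reduction from a standard conjecture. With Theorem 3.3(iii), it indicates that the efficient threshold jumps from $\min(q\sqrt d,d)$ to $\sqrt d$ as $Q$ passes $q^2$. The statistical threshold has no such jump.

## 4 Concluding remarks

We have determined, up to a logarithm, how strong a group must be to be found under the SRC when weak groups are present. In the polynomial regimes above, and assuming the bipartite planted clique conjecture, the order $Q=q^2$ separates the range in which the optimal exponent is efficiently attainable from the range in which it is not.

The thresholds are worst-case over designs, and a particular design may be easier. A factor of at most $\log p$ remains in Corollary 3.1 for general $Q$. The designs in Theorems 3.4 and 3.5 have $n=pd$, whereas the other theorems allow $p\gg n$. We have not treated non-Gaussian errors, adaptation to $\sigma$, $q$ and $Q$, or numerical performance.

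## 5 Proofs

"With high probability" means with failure probability at most $p^{-a}$, where the constant $a$ can be made as large as needed by enlarging $C$. We use Gaussian concentration, the Sudakov–Fernique inequality, and the standard bounds on singular values of Gaussian matrices. We also use that, for $\Pi\succeq0$ and $e\sim N(0,I)$, with probability at least $1-2\exp(-x)$,
$$|e'\Pi e-\operatorname{tr}\Pi|\le2\|\Pi\|_F\sqrt x+2\|\Pi\|x.\tag{5.1}$$

**Lemma 1.** *Under (A3), if $|S_0|\le Q/2$, greedy completion adds at most $Q/8$ groups. The matrix $M=M(k,B,S_0)$ satisfies $M'\mathbb X_k=B$, $M'\mathbb X_l=0$ for $l\in S_0\setminus k$, $\|M\|_F\le C\|B\|_F$, and $\|M'\mathbb X_l\|_F\le\lambda\|B\|_F$ for all $l\ne k$.*

**Proof.** Suppose that $l$ is added to $S$, and let $\Delta=(M_{k,S\cup l}-M_{k,S})B'$. Then $\Delta'\mathbb X_S=0$, so the columns of $\Delta$ are orthogonal to those of $M_{k,S}B'$. Also $\Delta'\mathbb X_l=-BM_{k,S}'\mathbb X_l$. Hence $\|M_{k,S}B'\|_F^2$ increases by $\|\Delta\|_F^2>\lambda^2\|B\|_F^2/c^*$. It cannot exceed $\|B\|_F^2/c_*$ while $|S|\le Q$. There are therefore at most $\kappa/\lambda^2=Q/8$ steps. The remaining claims follow from the definitions. □

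**Lemma 2.** *Under (A2) and (A3), $w$ is well defined on the unit ball, $w(0)=0$, and*
$$\mathbb X_k'w(u)=u,\qquad\|\mathbb X_l'w(u)\|\le\lambda\quad(l\ne k),\qquad\|w(u)-w(\tilde u)\|\le c_*^{-1/2}\|u-\tilde u\|.$$
*For $|U|\le2q$, we have $\mathbb X_k'w_U(u)=u$, $\mathbb X_l'w_U(u)=0$ for $l\in U\setminus k$, and $\|w_U(u)-w(u)\|^2\le Cq/Q$.*

**Proof.** We use the counting argument of Zhang and Huang (2008). Minimize (2.2) over vectors with at most $s=\lfloor Q/2\rfloor-1$ nonzero groups besides $k$. A minimizer $\gamma$ exists by (2.1). Put $w=\mathbb X\gamma$. Stationarity gives $\mathbb X_k'w=u$, and $\mathbb X_l'w=-\lambda\gamma_l/\|\gamma_l\|$ for the other nonzero groups. Thus $\|w\|^2\le u'\gamma_k\le\|w\|/\sqrt{c_*}$.

The number of these other groups is at most $c^*\|w\|^2/\lambda^2\le Q/8<s$. Any further group can therefore be added without violating the constraint, which forces $\|\mathbb X_l'w\|\le\lambda$ for all $l\ne k$. So $\gamma$ is an unconstrained minimizer. The fitted vector $w$ is unique by strict convexity.

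Let $\tilde\gamma,\tilde w$ correspond to $\tilde u$. Monotonicity of the subdifferential of the norm gives
$$\|w-\tilde w\|^2=(\gamma-\tilde\gamma)'\mathbb X'(w-\tilde w)\le(\gamma_k-\tilde\gamma_k)'(u-\tilde u).$$
Since $\gamma-\tilde\gamma$ has at most $Q$ nonzero groups, (2.1) gives the Lipschitz bound. The claims about $w_U$ follow from its definition and (2.1). □

**Proof of Theorem 3.1.** Fix $k$. We first show that the set of directions in Step 2 has small width. Put
$$\Omega(x)=E_z\max_{|U|\le2q}z'v_U(x).$$
Both $\Omega$ and $\Omega_S$ are seminorms, and $\Omega_S\le\Omega$ for $|S|\le q$.

Let $M=M_{k,S_k}$ and $\Delta_U=M_{k,S_k\cup U}-M$. Then $\Omega(x)=E_z\max_Ux'\Delta_Uz$. The vector $\Delta_Uz$ lies in the span of $\mathbb X_{S_k\cup U}$ and is orthogonal to $\mathbb X_{S_k}$. For $l\in U\setminus S_k$ it satisfies $\mathbb X_l'\Delta_Uz=-\mathbb X_l'Mz$. Hence
$$\|\Delta_Uz\|\le C\sqrt q\max_{l\ne k}\|\mathbb X_l'Mz\|.$$
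By Lemma 1 and (2.1), $\|\mathbb X_l'M\|_F^2\le Cd/Q$ and $\|\mathbb X_l'M\|^2\le C\{1\wedge(d/Q)\}$. Therefore
$$\Lambda:=E_z\max_U\|\Delta_Uz\|\le C\sqrt q\,\Big(\sqrt{d/Q}+\sqrt{L\{1\wedge(d/Q)\}}\Big).$$
The function $\Omega$ is $\Lambda$-Lipschitz. Conditioning on $z$ and counting the sets $U$ gives $E\Omega(e_i)\le C\Lambda\sqrt{qL}$. So $\Omega(e_i)\le C\Lambda\sqrt{qL}\le C\psi$ with high probability. By (A1), also $\Omega(\bar g)\le C\sqrt{dL}\le C\psi$.

Since $v_{A\cup U}(\mathbb X\theta)=\theta_k$ for every $U$, we have $\Omega_A(\mathbb X\theta)=0$. The definition of $\hat S$ now gives
$$\Omega_{\hat S}(y_1)\le\Omega_A(y_0)+\Omega(e_1-e_0)\le\Omega(\bar g)+2\Omega(e_0)+\Omega(e_1)\le C\psi.$$

Condition on $y_0,y_1$. By Lemma 2, $w(u_U)$ is a $(C/R)$-Lipschitz function of $v_{\hat S\cup U}(y_1)$ and has norm at most $C$. The Sudakov–Fernique inequality and concentration give, with high probability,
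$$\max_U|w(u_U)'e_2|\le C\psi/R+C\sqrt L.$$
Lemma 2 and a union bound give
$$\max_{U,V}|\{w_{U\cup V}(u_U)-w(u_U)\}'e_2|\le C\sqrt{q/Q}\sqrt{qL}\le C\sqrt t.$$
The contribution of $\bar g$ is at most $C\sqrt L$. Also $tR^2\le2\psi^2$. Consequently, whenever $A\subseteq U\cup V$,
$$|w_{U\cup V}(u_U)'y_2-u_U'\theta_k|\le C_1\psi/R\tag{5.2}$$
for a constant $C_1$, which we take as the constant in Step 2.

If $\theta_k=0$, the choice $V=A$ in (5.2) shows that $k$ is not selected.

Now let $\|\theta_k\|^2\ge C_2\psi$. The choice $U=A$ gives $W_k\ge u_A'\theta_k-C_1\psi/R$. Write $v_{\hat S\cup A}(y_1)=\theta_k+\xi$. Because $\hat S$ is independent of $e_1$, with high probability $\|\xi\|\le CR$ and $|\theta_k'\xi|\le C\sqrt L\|\theta_k\|$. For large $C_2$, using $\psi\le R^2$,
$$u_A'\theta_k\ge\frac{\|\theta_k\|^2}{2(CR+\|\theta_k\|)}\ge\frac{C_2}{2(C+\sqrt{C_2})}\frac\psi R>\frac{2C_1\psi}R.$$
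Thus $k$ is selected. A union bound over $k$ finishes the proof. □

The three lower bounds use square designs $X^\circ=I+\mathcal C$ with $p$ groups of size $d$. Fix $\delta\in(0,1)$ with $c_*\le(1-\delta)^4$ and $(1+\delta)^4\le c^*$. Write $\mathcal C_S$ for the columns of $\mathcal C$ in the groups $S$. If
$$\|\mathcal C_S\|\le\delta\quad\text{for all }|S|\le Q,\tag{5.3}$$
then $X^\circ$ satisfies the SRC with constants $(1\pm\delta)^2$. The groups are arranged in blocks. Each block has one distinguished group, its *hub*, whose effect will be cancelled by other groups of the block.

**Proof of Theorem 3.2.** *Construction.* Use $\lfloor\sqrt p\rfloor$ identical blocks, and set $\mathcal C=0$ on the unused groups. Besides its hub, a block has $h$ strata. Each stratum has $P$ clusters, and each cluster has $u$ cells of $v$ groups.

Attach a $d\times r$ matrix $D$ to each cluster. For every group in that cluster, the first $r$ columns of $\mathcal C$ equal $\rho D$ in the rows of the hub. All other entries of $\mathcal C$ vanish.

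Define a prior on one block as follows. Independently in each stratum, choose a cluster, a sign vector $\xi\in\{\pm1\}^r$, and one group in each cell of that cluster, all uniformly. Give the chosen groups the coefficient $\sqrt{a/r}\,\xi$ in their first $r$ coordinates. Give the hub the coefficient $-\rho u\sqrt{a/r}\sum D\xi$, summed over the chosen clusters. Then $\mu=X^\circ\theta$ vanishes on the hub and equals $\theta$ elsewhere.

With $P_0=\lceil p^{1/4}\rceil$ and small constants $c_0,c_1$, we use three choices.

| | I | II: $L\le d\le Q$ | III: $d\ge L$, $d>Q$ |
|---|---|---|---|
| $P$ | $1$ | $P_0$ | $P_0$ |
| $v$ | $P_0$ | $\lceil\sqrt{Q/d}\rceil$ | $1$ |
| $u$ | $q-1$ | $v\lceil L\rceil$ | $1$ |
| $h$ | $1$ | $\lfloor(q-1)/u\rfloor$ | $q-1$ |
| $r$ | $d$ | $1$ | $\lceil d/Q\rceil$ |
| $a/c_0$ | $L+\sqrt{dL/q}$ | $1$ | $L+\sqrt{rL}$ |
| $\rho^2$ | $\delta^2/Q$ | $c_1/(uv)$ | $c_1r/(r+L)$ |

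In case I, $D=I$. In cases II and III, the matrices $D$ in a block have independent $N(0,1/d)$ entries. We also use a case 0, in which $\mathcal C=0$ and only the hub is nonzero, with coefficient $\sqrt{c_0\ell/d}\,\xi$ for uniform $\xi\in\{\pm1\}^d$.

In every case $|A|\le q$, and a block has at most $\sqrt p$ groups for large $p$. If $d<L$, or if $h=0$ in case II, then $q\sqrt{d/Q}\le Ct$, and cases 0 and I suffice.

*The SRC and the size of the hub.* Condition (5.3) is immediate in case I. In cases II and III, the nonzero part of $\mathcal C_S\mathcal C_S'$ within a block is $\rho^2uv\sum\omega_DDD'$. The weights satisfy $0\le\omega_D\le1$ and $\sum\omega_D\le Q/(uv)$. By convexity it suffices to consider indicator weights on at most $\lceil Q/(uv)\rceil$ clusters. A union bound gives, with high probability,
$$\max_S\|\mathcal C_S\|^2\le C\rho^2uv\{1+\lceil Q/(uv)\rceil(r+L)/d\}\le Cc_1\le\delta^2.$$

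The squared norm of the hub coefficient is $c_0\ell$ in case 0, and of order $(q/Q)(qL+\sqrt{qdL})$ in case I. In cases II and III it is distributed as $\rho^2u^2ah\,\chi_d^2/d$, which is at least $cq\sqrt{d/Q}$ with probability tending to one. We use the case with the largest of these orders, which is at least $c\psi_-$.

*The second moment.* Let $\tilde\mu$ be an independent draw for the same block. If the two draws share $H$ groups in a stratum, averaging over the signs contributes to $E\exp(2\mu'\tilde\mu)$ the factor
$$\cosh^r(2Ha/r)\le\exp\{\min(2Ha,\ 2H^2a^2/r)\}.$$
In cases I and III this is at most $p^{Cc_0H}$, since $H\le q$ and $H\le1$ respectively. In case II the clusters agree with probability $1/P_0$. When they do, $H$ is binomial$(u,1/v)$ and $E\exp(2c_0H)\le p^{Cc_0}$. In all three cases, for small $c_0$,
$$E\exp(2\mu'\tilde\mu)\le(1+p^{Cc_0}/P_0)^q\le C.$$
In case 0 this expectation is at most $p^{Cc_0}$. In every case $\|\mu\|^2$ is nonrandom and at most $Cc_0(qL+\sqrt{qdL})$.

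Now take $\mathbb X=\Phi X^\circ$, where $\Phi$ has $\bar n$ rows and independent $N(0,1/\bar n)$ entries. Take the columns of $X$ orthogonal to $Z$, so that $P_ZY$ is pure noise. Since $\bar n\ge CQ(d+L)$, (2.1) holds with probability tending to one.

Let $\chi$ be the second moment of the likelihood ratio of $(\mathbb X,y)$ under the prior against $\theta=0$. A bivariate Gaussian integral for each row of $\Phi$ gives
$$\chi=E\exp(\mu'\Phi'\Phi\tilde\mu)=E\Big\{\Big(1-\frac{\mu'\tilde\mu}{\bar n}\Big)^2-\frac{\|\mu\|^4}{\bar n^2}\Big\}^{-\bar n/2}\le E\exp\Big(2|\mu'\tilde\mu|+\frac{\|\mu\|^4}{\bar n}\Big).$$
The inequality uses that $\|\mu\|^2/\bar n$ is small. The variable $\mu'\tilde\mu$ is symmetric, and $\|\mu\|^4/\bar n\le Cc_0^2L$. So $\chi\le p^{1/8}$ for small $c_0$ and large $p$.

*Conclusion.* Replace $\hat A$ by the empty set whenever $|\hat A|>p^{1/4}$. Choose the block uniformly. Under $\theta=0$, its hub belongs to $\hat A$ with probability at most $p^{1/4}/\lfloor\sqrt p\rfloor$. By the Cauchy–Schwarz inequality, the corresponding probability under the prior is at most
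$$(\chi p^{1/4}/\lfloor\sqrt p\rfloor)^{1/2}=o(1).$$
The SRC and the lower bound on the hub hold together with probability tending to one. Some realization of $(\mathbb X,\theta)$ therefore has the required properties. □

**Proof of Theorem 3.3.** *Part (i).* Put $\mu=\mathbb X\theta$ and $m(S)=\|\theta_{A\setminus S}\|^2$. For $|S|\le K+1$, the SRC gives
$$c_*m(S)\le\|(I-P_S)\mu\|^2\le c^*m(S).\tag{5.4}$$
Define
$$\Pi_S^+=\sum_{k\in A\setminus S}(P_{S\cup k}-P_S),\qquad\Pi_S^-=\sum_{k\in S\setminus A}(P_S-P_{S\setminus k}).$$
Suppose that a family of blocks has a joint Gram matrix with condition number at most $\kappa$. Then the sum of the projections onto the blocks lies between $\kappa^{-1}$ and $\kappa$ times the projection onto their joint span. Apply this to the blocks $(I-P_S)\mathbb X_k$, $k\in A\setminus S$, and to the blocks $M_{k,S}$, $k\in S\setminus A$. We obtain
$$\kappa^{-1}(P_{S\cup A}-P_S)\preceq\Pi_S^+\preceq\kappa I,\qquad\Pi_S^-\preceq\kappa(P_S-P_{S\cap A}).$$
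Hence $\mu'\Pi_S^+\mu\ge cm(S)$ and $\mu'\Pi_S^-\mu\le Cm(S)$.

Each of the matrices $\Pi_S^\pm$, $P_S$ and $P_S-P_{S\setminus k}$ has rank at most $(K+1)d$ and norm at most $\kappa$. Use (5.1) with $x=CKL$, the Gaussian tail bound for the cross terms, and (A1). With high probability, all these matrices $\Pi$ satisfy
$$\tfrac14\mu'\Pi\mu-CK\ell\le y'\Pi y-\operatorname{tr}\Pi\le4\mu'\Pi\mu+CK\ell.\tag{5.5}$$
The same estimates apply to
$$H(S):=G(S)-\|e\|^2=\|(I-P_S)(\mu+\bar g)\|^2+2e'(I-P_S)(\mu+\bar g)-(e'P_Se-\operatorname{tr}P_S),$$
and give
$$cm(S)-CK\ell\le H(S)\le Cm(S)+CK\ell.\tag{5.6}$$
The constants so far do not depend on $K/q$.

A round never increases $G$, because the added group can be deleted again. Suppose that $m(S)\ge CK\ell$ with $C$ large. By (5.5) for $\Pi_S^+$, the best addition lowers $G$ by at least $cm(S)/q$. By (5.5) for the matrix $\Pi^-$ of the enlarged set, the best deletion raises $G$ by at most $Cm(S)/(K-q)$.

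Fix $K/q$ large enough that the second amount is at most half the first. By (5.6), every round with $H(S)\ge CK\ell$ then multiplies $H$ by at most $1-c/q$. Initially $H\le\|y\|^2+n$. It follows that
$$m(\hat S)\le Cq\ell.\tag{5.7}$$

Thus $\hat S$ contains every group above level $Cq\ell$. For $k\in\hat S$, (5.4) shows that $\mu'(P_{\hat S}-P_{\hat S\setminus k})\mu$ is at least $c_*\|\theta_k\|^2-c^*m(\hat S)$. It is at most $c^*m(\hat S)$ if $\theta_k=0$. Part (i) follows from (5.5).

The same bounds show that the least squares estimator on $\hat S$ satisfies
$$\|\tilde\theta-\theta\|^2\le c_*^{-1}\|P_{\hat S}y-\mu\|^2\le CqdL.\tag{5.8}$$

*Part (ii).* Condition on $y_0$. By (5.7), $\sum_{l\in A\setminus\hat S}\|\theta_l\|\le Cq\sqrt\ell$. Lemma 1 gives, with high probability and for all $u\in\mathcal U$,
$$|f(u)-u'\theta_k|\le C\lambda q\sqrt\ell+C\sqrt L\le Cq\sqrt{\ell/Q}.$$
So $\theta_k$ belongs to (2.3). Put $\Delta=\hat\theta_k-\theta_k$. The constraints in (2.3), applied to the columns of $M'\mathbb X_l$, give
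$$\|\mathbb X_l'M\Delta\|\le Cq\sqrt{\ell/Q}\,\|M'\mathbb X_l\|_F\le Cq\sqrt{\ell d}/Q\qquad(l\ne k).$$
The variational inequality for a convex projection yields
$$\|\Delta\|^2\le\Delta'(M'y_1-\theta_k)=\sum_{l\in A\setminus(\hat S\cup k)}\Delta'M'\mathbb X_l\theta_l+\Delta'M'(\bar g+e_1).$$
With high probability the right side is at most $Cq^2\ell\sqrt d/Q+C\|\Delta\|\sqrt{d+L}$. Since $d+L\le\ell\sqrt d$ and $Q\le q^2$, we obtain $\|\Delta\|^2\le Cq^2\ell\sqrt d/Q$ for every $k$. This proves (ii).

*Part (iii).* The condition on $Q$ gives $\vartheta\le\frac12(qd)^{-\eta/2}$. Hence $\vartheta^h\le1/(qd)$ and $\epsilon_h\le C\sqrt L$. By Lemma 1, $|\nu_l|\le\lambda|\nu|$ and
$$M_\nu'y_i=\theta(\nu)+\sum_l\theta(\nu_l)+M_\nu'(\bar g+e_i).\tag{5.9}$$
At most $p^C$ nodes are used with a given copy $y_i$, and they are independent of that copy. So with high probability the last term of (5.9) has norm at most $C\sqrt L|\nu|$ at all of them.

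We claim that $\|f_j(\nu)-\theta(\nu)\|\le\epsilon_j|\nu|$. For $j=0$ this follows from (5.8). If it holds for $j$, then $\bar f_j$ vanishes at nodes of null groups and has error at most $2\epsilon_j|\nu|$ elsewhere. At most $q$ children belong to nonzero groups, so (5.9) gives the claim for $j+1$.

Consequently, no null group is selected. Group $k$ is selected as soon as some candidate satisfies
$$|u'\theta_k|>2\epsilon_h\|u\|.\tag{5.10}$$

Let $\|\theta_k\|^2\ge C_2L\sqrt d$ with $C_2$ large. If $\|\theta_k\|>2\epsilon_h\sqrt d$, one of the eigenvectors at the root satisfies (5.10). Otherwise put $\Delta(\nu)=\theta(\nu)-a(\nu)$. This vanishes at nodes of null groups. At depth $j$, including the root, we have
$$\|\Delta(\nu)\|\le C\lambda^j\sqrt{dL},\qquad\|v_\nu\|\le C\lambda^j\sqrt{dL},\tag{5.11}$$
where the second bound, for $j<h$, follows from (5.9).

Put $s(\nu)=\theta_k'\Delta(\nu)$, which equals $\|\theta_k\|^2$ at the root. Call $\nu$ *good* if
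$$\Big|s(\nu)+\sum_ls(\nu_l)\Big|\ge|s(\nu)|/2.$$
A node that is not good has a child with $|s(\nu_l)|\ge|s(\nu)|/(2q)$. Follow such children from the root. If depth $h$ were reached, (5.11) would give $\|\theta_k\|\le C\vartheta^h\sqrt{dL}\le C\sqrt L$, a contradiction. So there is a good node $\nu$ at a depth $j<h$ with $|s(\nu)|\ge\|\theta_k\|^2(2q)^{-j}$. It depends on the data only through $y_0$.

By (5.9), with high probability,
$$|\theta_k'v_\nu|\ge|s(\nu)|/2-C\sqrt L\,\|M_\nu\theta_k\|.$$
There are two cases.

- If the right side is at least $|s(\nu)|/4$, take $u=v_\nu$ and use (5.11).
- Otherwise $\|M_\nu\theta_k\|\ge c|s(\nu)|/\sqrt L$. Some vector $u$ of the eigenbasis of $M_\nu'M_\nu$ has $|u'\theta_k|\ge\|M_\nu\theta_k\|/\|M_\nu\|_F$, and $\|M_\nu\|_F\le C\lambda^j\sqrt d$.

In both cases
$$\frac{|u'\theta_k|}{\|u\|}\ge\frac{c|s(\nu)|}{\lambda^j\sqrt{dL}}\ge\frac{c\|\theta_k\|^2}{\vartheta^j\sqrt{dL}}\ge cC_2\sqrt L.$$
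This gives (5.10). □

**Proof of Theorem 3.4.** Take $J=0$, $\sigma=1$ and $\mathbb X=X^\circ$. Put $K_2=\lfloor d^{1/2-\eta/4}\rfloor$ and $N=q^3d$. Start from an $N\times d$ binary matrix that may contain a planted $(q-1)\times K_2$ block.

We convert its entries to Gaussian variables as in Ma and Wu (2015). Let $\phi$ be the standard normal density and $\alpha=c/\sqrt{\log q}$. Let $\phi_1$ be the $N(\alpha,1)$ density conditioned on $x\le\alpha^{-1}\log(3/2)$. For large $q$ we have $\phi_1\le2\phi$, so $\phi_0=2\phi-\phi_1$ is also a density. Replace each entry $i\in\{0,1\}$ by a draw from $\phi_i$, using rejection sampling. Fair entries become exactly $N(0,1)$. For small $c$, the planted entries are jointly within $o(1)$ in total variation of independent $N(\alpha,1)$ variables.

Use $N+1$ blocks, each with a hub and $N$ further groups, so that $p=(N+1)^2$. For each further group, let $\mathcal C$ equal $\delta Q^{-1/2}I_d$ in the rows of its hub and zero elsewhere. Then (5.3) holds. Choose a block uniformly, and use the rows of the converted matrix as the coordinates of $y$ in its $N$ further groups. Fill the rest of $y$ with independent standard normals. Declare that a block of ones is present if $|\hat A|\le p^{1/4}$ and the chosen hub belongs to $\hat A$.

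Under the null, $y$ is independent of the chosen block, so the test rejects with probability at most $(N+1)^{-1/2}$.

Under the alternative, $y$ is within $o(1)$ in total variation of the following regression model. The coefficients equal $\alpha$ on the planted entries. The hub coefficient is $-\delta Q^{-1/2}$ times the sum of the other coefficient vectors. There are at most $q$ nonzero groups, and the hub has squared norm
$$\delta^2(q-1)^2\alpha^2K_2/Q\ge(q^2/Q)d^{1/2-\eta}$$
for large $q$. A successful procedure would therefore contradict the conjecture.

If $d\ge q^2$, start instead from a graph on $2d$ vertices with clique size $K_2$. As in Berthet and Rigollet (2013), use an off-diagonal part of its adjacency matrix. Take the first $N=\lfloor d\min(1,q/K_2)\rfloor$ vertices as rows and the last $d$ as columns. With probability tending to one, there are at least $K_2/3$ planted columns, and between $qd^{-\eta/4}/3$ and $q-1$ planted rows. The hub then has squared norm at least $c(q^2/Q)d^{1/2-3\eta/4}/\log q$, which again suffices. □

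**Proof of Theorem 3.5.** Again take $J=0$, $\sigma=1$ and $\mathbb X=X^\circ$. We hide a chain of cancellations in the design itself. Each link uses a negatively spiked Gaussian matrix, a device from Bandeira, Kunisky and Wein (2020) and Kelner et al. (2024).

*Construction.* Let $a=\lceil q^{\eta/3}\rceil$, and let $h$ be the largest integer with $a^h\le d$. Then $1\le h\le C$ for large $q$. Put $\bar q=\lfloor(q-1)/h\rfloor$.

A block has layers $0,\dots,h$. Layer $0$ is the hub, of which we use $n_0=\lfloor\min(d,Q^2/q^2)\rfloor$ coordinates. Layer $j\ge1$ has $\bar q$ strata of $q$ groups, and we use $a^j$ coordinates in each group, $n_j=\bar qqa^j$ in total. In the rows of layer $j-1$ and the columns of layer $j$, let $\mathcal C$ equal $\rho_jA_j$, where $A_j$ is $n_{j-1}\times n_j$. All other entries vanish. With a small constant $c_1$, set
$$s_1^2=q\sqrt{n_0},\qquad\rho_1^2=\frac{c_1}{Qa},\qquad s_j^2=n_{j-1},\qquad\rho_j^2=\frac{c_1}{n_{j-1}}\quad(j\ge2),$$
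and put $\mathcal E=\sqrt{n_h/a}$.

The observation is $(A_1,\dots,A_h,y)$ for one block. Under $\mathbb P_0$ it is standard Gaussian.

Under $\mathbb P_1$, draw independent unit vectors $u_j\in\mathbb R^{n_j}$. The vector $u_0$ has random signs. For $j\ge1$, choose one group uniformly in each stratum, put independent signs on its $a^j$ coordinates, and normalize. With independent standard Gaussian matrices $G_j,\tilde G_j$ and $\epsilon=1/\mathcal E$, put
$$\bar A_j=G_j(I-u_ju_j')+s_ju_{j-1}u_j',\qquad A_j=\sqrt{1-\epsilon^2}\,\bar A_j+\epsilon\tilde G_j.$$
Let $y$ be independent standard Gaussian noise, shifted by $\sqrt{\mathcal E}u_h$ in layer $h$. The term $\epsilon\tilde G_j$ is included only to remove exact integer relations, which lattice methods could exploit.

*Part (i).* Under either law, with probability tending to one, the columns of $A_j$ in any $Q$ groups have operator norm at most $C(\sqrt{n_{j-1}}+\sqrt{Qa^j}+s_j)$. We have $n_0\le Q$, $s_1^2\le Q$, and $Qa^j\le Cn_{j-1}$ for $j\ge2$. Different layers of $\mathcal C$ occupy different rows. So (5.3) holds for small $c_1$. The exceptional probability is smaller than any power of $1/q$.

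Under $\mathbb P_1$, define the coefficients layer by layer:
$$\theta^{(h)}=\sqrt{\mathcal E}\,u_h,\qquad\theta^{(j-1)}=-\rho_j\sqrt{1-\epsilon^2}\,\bar A_j\theta^{(j)}.$$
Since $\bar A_ju_j=s_ju_{j-1}$, each $\theta^{(j)}$ is a multiple of $u_j$. So at most $h\bar q+1\le q$ groups are nonzero.

The vector $X^\circ\theta$ equals $\sqrt{\mathcal E}u_h$ in layer $h$. In layer $j-1$ it equals $\epsilon\rho_j\tilde G_j\theta^{(j)}$, whose expected squared norm is $O(1/\mathcal E)$. Hence $\mathbb P_1$ is within $o(1)$ in total variation of a mixture of regression models satisfying (A1)–(A4). Using $a^{h+1}>d$, we find for large $q$ that
$$\|\theta^{(0)}\|^2\ge c\,\mathcal E\,\frac{q\sqrt{n_0}}{Qa}\ge\frac c{a^2}\min(q\sqrt d,\ q^2d/Q)\ge q^{-\eta}\min(q\sqrt d,\ q^2d/Q).$$

Place the observed block at a uniformly chosen position among $q^4d$ blocks, the others being independent draws from $\mathbb P_0$. Test as in the proof of Theorem 3.4. Under $\mathbb P_0$, the position is independent of the data, so the rejection probability tends to zero. Under $\mathbb P_1$, a successful procedure rejects with probability tending to one.

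*Part (ii).* Let $\mathrm{He}_\alpha$ be the multivariate Hermite polynomials and $D=\lfloor q^{\eta/15}\rfloor$. By orthogonality, it suffices to show that
$$\sum_{1\le|\alpha|\le D}(E_1\mathrm{He}_\alpha)^2/\alpha!\to0.\tag{5.12}$$
The added noise multiplies each $E_1\mathrm{He}_\alpha$ by a number in $[0,1]$, so we may take $\epsilon=0$.

Consider a row $x$ that has component $\tau$ along a unit vector $u$ and is standard Gaussian on $u^\perp$. The Hermite generating function gives $E\,\mathrm{He}_\alpha(x)=\mathrm{He}_{|\alpha|}(\tau)u^\alpha$. For two such rows, the multinomial theorem gives
$$\sum_\alpha z^{|\alpha|}\frac{E\,\mathrm{He}_\alpha(x)\,E\,\mathrm{He}_\alpha(\tilde x)}{\alpha!}=\sum_k\frac{(zu'\tilde u)^k}{k!}\mathrm{He}_k(\tau)\mathrm{He}_k(\tilde\tau).$$

Let $(\tilde u_j)$ be an independent copy of $(u_j)$, and put $\omega_j=u_j'\tilde u_j$. Apply Mehler's formula to each row, multiply over the rows, and include the factor for $y$. The sum in (5.12) becomes $\sum_{k=1}^DEF_k$, where $F_k$ is the coefficient of $z^k$ in
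$$F(z)=\exp(z\mathcal E\omega_h)\prod_{j=1}^h(1-z^2\omega_j^2)^{-n_{j-1}/2}\exp\Big\{\frac{s_j^2(z\omega_j\omega_{j-1}-z^2\omega_j^2)}{1-z^2\omega_j^2}\Big\}.$$
Put
$$\Xi=\mathcal E|\omega_h|+\sum_{j=1}^h\Big\{\sqrt{n_{j-1}+s_j^2}\,|\omega_j|+s_j^2|\omega_{j-1}\omega_j|\Big\}.$$
On the disc $|z|\le1/(2\Xi)$ we have $|z\omega_j|\le1/2$ for $j\ge1$, and $|F(z)|\le C$. Cauchy's estimate gives $|F_k|\le C(2\Xi)^k$.

For $j\ge1$, the vectors $u_j$ and $\tilde u_j$ share a binomial$(\bar q,1/q)$ number $H$ of groups, so $E\exp(H)\le C$. Given $H$, the overlap $\omega_j$ is a sum of $Ha^j$ independent signs divided by $\bar qa^j$. Therefore
$$(E|\omega_j|^k)^{1/k}\le Ck/\sqrt{n_j}.$$
The same bound holds for $j=0$. The $\omega_j$ are independent, so substituting the values of $n_j$, $s_j$ and $\mathcal E$ gives $(E\Xi^k)^{1/k}\le Ck^2a^{-1/2}$.

Since $D\le a^{1/5}$, the sum in (5.12) is at most $C\sum_{k\ge1}(Ca^{-1/10})^k$, which tends to zero. □
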